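# A SHORT PROOF OF THE RISK BOUND FOR A SPARSITY ESTIMATOR IN TWO-POINT NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Wang–Stepanova estimator of the fraction $n^{-\beta}$ of nonzero means in a two-point normal mixture with signal size $\sqrt{2r\ln n}$, where $0<\beta<1$ and $\beta<r<4$. The estimator is tuned as in their theorem and, as their proof tacitly requires, takes values in $[0,1]$. We give a short elementary proof of their bound on its relative quadratic risk. The only probabilistic tool is Bernstein's inequality, and no bound on the error of the estimated mean is needed. The proof also lowers the bound by a factor of $\ln n$, to $n^{-1+\beta}\ln n\ln\ln n$, which is the exact order of the risk of this estimator.

*Key words and phrases:* sparse normal mixture, fraction of nonzero means, selection region, Bernstein's inequality.

## §1. Introduction

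This note concerns estimation of $\varepsilon_n$ from the observations

$$X_1,\dots,X_n\overset{\text{iid}}{\sim}(1-\varepsilon_n)N(0,1)+\varepsilon_nN(\mu_n,1),\qquad \varepsilon_n=n^{-\beta},\quad \mu_n=\sqrt{2r\ln n}. \tag{1}$$

The unknown pair $(\beta,r)$ is a fixed point of the selection region $\mathcal S=\{(\beta,r):0<\beta<1,\ \beta<r<4\}$.

Meinshausen and Rice (see [5]) obtained lower confidence bounds for the proportion of false null hypotheses from bounds on an empirical distribution function. Cai, Jin and Low (see [4]) refined this approach for model (1). They fit a two-point mixture to the edges of a confidence band at each pair of adjacent grid points, and keep the largest fitted weight. For $1/2<\beta<r<1$, the relative quadratic risk of their estimator is $O(n^{-1+\beta}\ln^4n)$, and their local minimax lower bound has order $n^{-1+\beta}$ (Theorems 4.1 and 4.2 of [4]). Wang and Stepanova (see [6]) changed the band and extended the grid. Their Theorem 1 states that, for $(\beta,r)\in\mathcal S$ and large $n$, the resulting estimator satisfies

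$$\mathbf E(\widehat\varepsilon_n/\varepsilon_n-1)^2\leqslant C(\beta,r)(\ln n)^2(\ln\ln n)\,n^{-1+\beta}. \tag{2}$$

The risk calculations in both [4] and [6] treat the estimated fraction as a number in $[0,1]$, and we make this convention explicit.

We prove (2) for the same estimator on all of $\mathcal S$, with $\ln n$ in place of $(\ln n)^2$. The main observation is that one linear combination of the two fitting equations, viewed as a function of the fitted mean, is largest at the true mean. This eliminates the fitted mean and leaves a lower bound on the fitted weight that is linear in the edges of the band.

Throughout, $\Phi$ and $\varphi$ are the standard normal cdf and density, $\mathbb F_n$ is the empirical cdf, and $X_{(n)}=\max_iX_i$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if this ratio is eventually bounded away from zero and infinity. Implied constants, and the meaning of "large $n$", depend only on $(\beta,r)$.

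## §2. Estimation of $\varepsilon_n$ in the selection region

**2.1. Preliminaries.** Let $F$ be the cdf of the mixture (1). For $m\geqslant0$ put

$$G(t,m)=\Phi(t)-\Phi(t-m)=\int_0^m\varphi(t-u)\,du,$$

so that $\Phi(t)-F(t)=\varepsilon_nG(t,\mu_n)$. Let

$$q(u)=\Big(u(1-u)\ln\ln\frac1{u(1-u)}\Big)^{1/2},\qquad c_n=\Big(\frac{4\ln n}{\ln\ln4}\Big)^{1/2},$$

with $q(0)=q(1)=0$. The band in Theorem 1 of [6] has half-width $w(t)=c_nq(\mathbb F_n(t))/\sqrt n$ and edges

$$\mathbb F_n^-(t)=\max\{0,\mathbb F_n(t)-w(t)\},\qquad \mathbb F_n^+(t)=\min\{1,\mathbb F_n(t)+w(t)\}.$$

In [6], $c_n$ is written as a quantile $c_{\alpha_n}$. The level $\alpha_n$ enters the estimator in no other way.

**2.2. The estimator and a bound on its risk.** The construction in [6] is as follows.

1. Put $h=(8\ln n)^{-1/2}$ and take the grid $t_j=(j-1)h$, $1\leqslant j\leqslant8\ln n+1$, which lies in $[0,1/h]$. Call the pair $(t,t')=(t_j,t_{j+1})$ *admissible* if $t'<\min(X_{(n)},1/h)$.

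2. For each admissible pair, set $a=\Phi(t)-\mathbb F_n^+(t)$ and $b=\Phi(t')-\mathbb F_n^-(t')$, and consider the equation
$$D(m):=\frac{G(t,m)}{G(t',m)}=\frac ab. \tag{3}$$
If $b\ne0$ and (3) has a root $\widehat\mu>0$, put $\widehat\varepsilon_n^{\,j}=a/G(t,\widehat\mu)$. Otherwise put $\widehat\varepsilon_n^{\,j}=0$.

3. Let $\widetilde\varepsilon_n$ be the maximum of $\widehat\varepsilon_n^{\,j}$ over the admissible pairs, or zero if there are none. Let $\widehat\varepsilon_n$ be the point of $[0,1]$ nearest to $\widetilde\varepsilon_n$.

As shown in §3, $D$ decreases strictly from $\varphi(t)/\varphi(t')$ to $\Phi(t)/\Phi(t')$. Thus a root of (3) is unique, and the side condition (20) of [6], that $a/b$ lie between these two numbers, holds whenever a root exists.

**Theorem 1.** *Consider model (1) with $0<\beta<1$ and $\beta<r<4$, and put $\delta_n=(n^{-1+\beta}\ln n\ln\ln n)^{1/2}$. There is a constant $C=C(\beta,r)$ such that, for all large $n$,*

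$$\mathbf P\big(1-C\delta_n\leqslant\widetilde\varepsilon_n/\varepsilon_n\leqslant1\big)\geqslant1-18\,n^{-1-\beta}\ln n \tag{4}$$

*and*

$$\mathbf E(\widehat\varepsilon_n/\varepsilon_n-1)^2\leqslant C(\ln n)(\ln\ln n)\,n^{-1+\beta}. \tag{5}$$

*In particular, (2) holds.*

**2.3. Discussion.** The restriction to $[0,1]$ is not displayed in definition (22) of [6]. It is used in inequality (27) there, where the loss on the exceptional event is bounded by $\varepsilon_n^{-2}$, and likewise at the start of Section 4 of [4]. Statement (4) does not involve the restriction. Remark 2 explains its role in a moment bound.

The proof in [6] controls the band through a limit theorem for weighted empirical processes and Gaussian concentration. It then linearizes $D$ at a pair next to $\mu_n$, bounds $\widehat\mu-\mu_n$, and passes to the fitted weight by a second expansion. Here a binomial tail bound replaces the first part, and the exact inequality (7) replaces the second. The factor $\ln n$ is gained by using a pair near $(1-\gamma)\mu_n$, with $\gamma>0$ small and fixed.

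The binomial bound also settles two points that need further argument in [6]. One is coverage at a level $\alpha_n$ tending to zero polynomially, which weak convergence alone does not give. The other is the contribution to the maximum from pairs well to the right of $\mu_n$.

The monotonicity of $D$ and the underestimation argument (6) are due to Cai, Jin and Low (Section 2.2 of [4]); we reprove them. Inequality (7) comes from a single-crossing argument of Neyman–Pearson type. It is a dual form of Lemma 5.1 of [4], which says that a two-point mixture is the sparsest one-sided mixture whose cdf passes through two given points. That lemma is used in [4] to exclude overestimation, whereas (7) limits underestimation. For an analysis of a different band-based estimator by convex optimization, see [3].

## §3. Proof of Theorem 1

Write $\varepsilon=\varepsilon_n$ and $\mu=\mu_n$, and let $n$ be large.

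**Step 1: two deterministic inequalities.** For an admissible pair $(t,t')=(t_j,t_{j+1})$, put

$$A=\varepsilon G(t,\mu),\quad B=\varepsilon G(t',\mu),\quad k(m)=\frac{\varphi(t-m)}{\varphi(t'-m)}=e^{h(t+h/2-m)},\quad \kappa=k(\mu).$$

The ratio $D(m)$ is the average of the strictly decreasing function $k$ over $[0,m]$, with weight $\varphi(t'-u)$. Hence $D$ is continuous and strictly decreasing, with $D(0+)=\varphi(t)/\varphi(t')$ and $D(\infty)=\Phi(t)/\Phi(t')<1$.

Suppose that the band covers $F$ at $t$ and $t'$. Then $a\leqslant A$ and $b\geqslant B>0$, so $a/b\leqslant A/B=D(\mu)$. If (3) has a root, it follows that $a>0$ and $\widehat\mu\geqslant\mu$, whence

$$\widehat\varepsilon_n^{\,j}/\varepsilon\leqslant a/A\leqslant1. \tag{6}$$

Suppose also that $a\geqslant b$. Then $D(\infty)<a/b\leqslant D(\mu)$, so the root exists. The function $\psi(m)=G(t,m)-\kappa G(t',m)$ satisfies

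$$\psi(0)=0,\qquad \psi'(m)=\varphi(t'-m)\big(k(m)-k(\mu)\big).$$

It therefore attains its maximum at $m=\mu$, and $\psi(\mu)>0$. Since

$$a-\kappa b=\widehat\varepsilon_n^{\,j}\psi(\widehat\mu)\leqslant\widehat\varepsilon_n^{\,j}\psi(\mu)\quad\text{and}\quad A-\kappa B=\varepsilon\psi(\mu),$$

we obtain

$$\frac{\widehat\varepsilon_n^{\,j}}{\varepsilon}\geqslant\frac{a-\kappa b}{A-\kappa B}. \tag{7}$$

**Step 2: the band at the grid points.** At a grid point $s$, write

$$p=p(s)=1-F(s),\quad \widehat p=1-\mathbb F_n(s),\quad v=p(1-p),\quad \widehat v=\widehat p(1-\widehat p).$$

Bernstein's inequality for the binomial variable $n\widehat p$ (see Section 2.8 of [2]) states that

$$\mathbf P(|\widehat p-p|\geqslant z)\leqslant2\exp\Big(-\frac{nz^2}{2v+2z/3}\Big),\qquad z>0.$$

Put $x=(1+\beta)n^{-1}\ln n$, and let $\mathbb A_n$ be the event that

$$|\widehat p-p|\leqslant\sqrt{2vx}+x\quad\text{at every grid point.} \tag{8}$$

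The number $z=\sqrt{2vx}+x$ satisfies $z^2\geqslant x(2v+z)$, so

$$\mathbf P(\mathbb A_n^c)\leqslant2(8\ln n+1)e^{-nx}\leqslant18\,n^{-1-\beta}\ln n. \tag{9}$$

Until the end of Step 4 we work on $\mathbb A_n$. All estimates are uniform over this event and over the grid. Put $\tau=n^{-1}\ln n\sqrt{\ln\ln n}$, so that $x=o(\tau)$, and fix $\theta\in(0,1)$ with $\theta^2>(1+\beta)/2$. We claim that

$$p(s)\geqslant\tau\quad\Longrightarrow\quad \widehat v\sim v\ \text{ and }\ |\mathbb F_n(s)-F(s)|\leqslant\theta w(s), \tag{10}$$

$$p(s)\leqslant8\tau\quad\Longrightarrow\quad\mathbb F_n^+(s)=1. \tag{11}$$

For (10), note that $F(s)\geqslant(1-\varepsilon)/2\geqslant1/3$. Thus $v\geqslant\tau/3$ and $x=o(v)$. By (8),

$$|\widehat v-v|\leqslant|\widehat p-p|\leqslant(1+o(1))\sqrt{2vx}=o(v).$$

Since $\widehat v\leqslant1/4$, we have $w^2\geqslant4\widehat v\,n^{-1}\ln n$. Hence $|\widehat p-p|^2/w^2\leqslant(1+\beta)/2+o(1)\leqslant\theta^2$.

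For (11), we must show that $w\geqslant\widehat p$, and may assume $\widehat p>0$. By (8), $\widehat v\leqslant\widehat p\leqslant9\tau$. Therefore

$$\frac{w^2}{\widehat p^{\,2}}=\frac{c_n^2(1-\widehat p)\ln\ln(1/\widehat v)}{n\widehat p}\geqslant\frac{c_n^2(1-9\tau)\ln\ln(1/(9\tau))}{9n\tau}\asymp\sqrt{\ln\ln n}\to\infty.$$

**Step 3: no pair overestimates $\varepsilon$.** We use the normal tail bound

$$\frac{\varphi(y)}{1-\Phi(y)}\leqslant1+\max(y,0).$$

Indeed, the left side is at most $2\varphi(0)$ for $y<0$, and at most $(y+\sqrt{y^2+4})/2$ for $y\geqslant0$ (see [1]). Let $(t,t')$ be admissible. Integrating the bound over $[t,t']$ and over $[t-\mu,t'-\mu]$ shows that, between $t$ and $t'$, the tail of each mixture component falls by a factor of at most $e^{h(1+1/h)}<8$. Thus $p(t)\leqslant8p(t')$.

If $p(t')\geqslant\tau$, the band covers $F$ at both points by (10), so $\widehat\varepsilon_n^{\,j}$ is zero or satisfies (6). If $p(t')<\tau$, then (11) gives $a=\Phi(t)-1<0$, so $\widehat\varepsilon_n^{\,j}\leqslant0$. Consequently $\widetilde\varepsilon_n\leqslant\varepsilon$.

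**Step 4: one pair is accurate.** Since $r>\beta$ and $\beta<1$, we can fix $\gamma\in(0,1/2)$ such that

$$(1-\gamma)^2r>\beta,\qquad\gamma^2r<(1-\beta)/2. \tag{12}$$

Take the adjacent grid points with $t\leqslant(1-\gamma)\mu<t'$. As $h\mu=\sqrt r/2$, we have, uniformly in $s\in[t,t']$,

$$1-\Phi(s)\leqslant\varphi(s)\asymp n^{-(1-\gamma)^2r}=o(\varepsilon),\qquad\varphi(s-\mu)\asymp n^{-\gamma^2r},\qquad\Phi(s-\mu)\to0.$$

Hence each of $A$, $B$, $p(t)$ and $p(t')$ is $\sim\varepsilon$. Since $\tau=o(\varepsilon)$, (10) applies at both points and gives $\widehat v\sim\varepsilon$. In particular $\mathbb F_n(t')<1$, that is, $t'<X_{(n)}$. Also $t'<\mu<1/h$, so the pair is admissible. At both points the band covers $F$ and $w\asymp\varepsilon\delta_n$, which gives

$$0\leqslant A-a=O(\varepsilon\delta_n),\qquad0\leqslant b-B=O(\varepsilon\delta_n). \tag{13}$$

On the other hand, since $\gamma<1/2$,

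$$A-B=\varepsilon\int_t^{t'}\big(\varphi(s-\mu)-\varphi(s)\big)\,ds\asymp\varepsilon hn^{-\gamma^2r}.$$

By (12), this is of larger order than $\varepsilon\delta_n$. So $a\geqslant b$, and (7) applies. Finally, $\kappa=e^{h(t+h/2-\mu)}\to e^{-\gamma\sqrt r/2}<1$, and thus $A-\kappa B\asymp\varepsilon$. From (7) and (13),

$$1-\frac{\widetilde\varepsilon_n}{\varepsilon}\leqslant\frac{(A-a)+\kappa(b-B)}{A-\kappa B}=O(\delta_n).$$

Steps 3 and 4, together with (9), prove (4). They also show that $\widehat\varepsilon_n=\widetilde\varepsilon_n$ on $\mathbb A_n$. Since $|\widehat\varepsilon_n-\varepsilon|\leqslant1$ everywhere,

$$\mathbf E(\widehat\varepsilon_n/\varepsilon-1)^2\leqslant O(\delta_n^2)+n^{2\beta}\,\mathbf P(\mathbb A_n^c)=O(\delta_n^2)+O(n^{-1+\beta}\ln n)=O(\delta_n^2).$$

This proves (5). □

The following remarks are not used in the proof.

**Remark 1.** The order in (5) is exact for this estimator. On $\mathbb A_n$, take a pair that attains the maximum $\widetilde\varepsilon_n>0$. For this pair $a>0$, so $\mathbb F_n^+(t)<1$. By (11) and Step 3, $p(t)>8\tau$ and $p(t')>\tau$. Then (6) and (10) give

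$$1-\widehat\varepsilon_n/\varepsilon\geqslant(A-a)/A\geqslant(1-\theta)w(t)/A.$$

With $v$ evaluated at $t$, we have $w(t)^2\asymp n^{-1}v\ln n\ln\ln(1/v)$, as well as $A\leqslant\varepsilon$ and $A\leqslant p(t)\leqslant3v$. Use $A^2\leqslant3v\varepsilon$ if $v\leqslant\sqrt\varepsilon$, and $A^2\leqslant\varepsilon^2$ otherwise. In both cases $w(t)/A$ is at least a positive constant times $\delta_n$. Since $\mathbf P(\mathbb A_n)\to1$, it follows that

$$\mathbf E(\widehat\varepsilon_n/\varepsilon_n-1)^2\asymp n^{-1+\beta}\ln n\ln\ln n.$$

**Remark 2.** We make no claim about the second moment of the unrestricted maximum $\widetilde\varepsilon_n$. For each large $n$, that moment is an unbounded function of the band constant within distance $O(n^{-1/2})$ of $c_n$.

To see this, replace $c_n$ by $c\in[c_n,c_n+1]$ and consider the pair $(0,h)$. Let $u=\lfloor n/4\rfloor/n$, and let $u'\in[u,1/3]$ be a multiple of $1/n$. The event $\{\mathbb F_n(0)=u,\ \mathbb F_n(h)=u'\}$ has positive probability, which does not depend on $c$. On this event the pair is admissible and

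$$\frac ab=\frac{1/2-u-cq(u)/\sqrt n}{\Phi(h)-u'+cq(u')/\sqrt n}.$$

For $c=c_n$, this ratio increases with $u'$ in steps of size $O(1/n)$, from below $1$ to $3/2+o(1)$. Since $D(0+)=e^{h^2/2}$, we can choose $u'$ with $0\leqslant a/b-D(0+)=O(1/n)$. The ratio decreases in $c$ at a rate of order $n^{-1/2}$, so it equals $D(0+)$ at some $c^*=c_n+O(n^{-1/2})$. As $c\downarrow c^*$, we get $\widehat\mu\to0$ and $\widetilde\varepsilon_n\to\infty$ on the event in question. Restricting the estimate to $[0,1]$ removes these singularities.
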